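\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}\newcommand{\RR}{\mathbb{R}}\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\tp}{\intercal}\newcommand{\Id}{\mathrm{Id}}\newcommand{\sN}{\mathsf{N}}
\newcommand{\eval}{\texttt{EVAL}}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\Cov}{Cov}

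\title{Approximate Policy Iteration on a Fixed Gaussian Rollout:\\ Convergence and the Law of the Limit in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study standard and midpoint approximate policy iteration for the linear quadratic regulator when every policy evaluation reuses one Gaussian rollout. Let $d$ be the number of states plus inputs. For problems of bounded conditioning we show that, with high probability, a rollout of length $d^2$ times a polylogarithmic factor makes both methods converge to the \emph{same} stabilizing gain, quadratically and cubically respectively. The midpoint method needs either a warm start on the same data, or an initial gain from which its exact version converges through stabilizing gains; in the second case the constants depend on that exact run. Under these conditions this proves the finite-data conjecture of Gravell, Shames and Summers, with nearly as few samples as one evaluation has unknowns. We also identify the limit. It is the optimal gain of the true system under a perturbed penalty. If the noise has effective rank proportional to $d$, this perturbation is, to leading order in spectral norm in high dimension, an explicitly scaled Gaussian orthogonal matrix. This gives the noise floor of both methods with its exact leading constant.
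\end{abstract}

\section{Introduction}
Linear quadratic problems are the standard test of what learning algorithms can do in continuous control. ``Model-based'' methods fit the dynamics to data and design a controller for the fit, and have detailed finite-sample guarantees \cite{dean,mania}. ``Model-free'' policy optimization searches over gains directly and needs new rollouts at every step \cite{fazel}.

Approximate policy iteration takes a third route, in which state-action value functions are estimated by least squares \cite{bradtke,lagoudakis}. Its main attraction is that one off-policy rollout can serve every iteration. This is also what makes it hard to analyze, since each gain is evaluated on the data that produced it. Krauth, Tu and Recht \cite{krauth} draw fresh data at each iteration. With $d$ states and inputs in total, they reach gain error $\varepsilon$ from $\tilde O(d^4+d^3/\varepsilon^2)$ samples per iteration, and they leave data reuse and the burn-in to future work. Pang and Jiang \cite{pang} reuse data in an optimistic variant, and show that it reaches a neighborhood of the optimum for sufficiently long rollouts. Tu and Recht \cite{tu} compare policy evaluation methods asymptotically in fixed dimension.

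Exact policy iteration is Newton's method for the Riccati equation \cite{kleinman,hewer}. Gravell, Shames and Summers \cite{gravell} replaced it by the midpoint method \cite{traub} and found a model-free implementation. They proved local cubic convergence with a known model and in the limit of infinite data. They also observed that on a fixed finite rollout the two approximate methods reach the same nearly optimal policy, and conjectured that this can be proved. The closest result we know is by Yao and Zhu \cite{yao}. For a discounted continuous-time problem with independent transitions from bounded starting points, they note that the data enter through one policy-independent operator, and prove quadratic convergence to an empirical fixed point. Their constants depend on the instance in an unspecified way.

We use the same observation, but a norm bound on that operator is not enough for our purpose. Stability is governed by the spectral norm, while least squares controls the Frobenius norm, and passing from one to the other asks for about $d^3$ samples. We instead track how much each coordinate of the data influences the iterates. This is in the spirit of leave-one-out analysis \cite{ma}, but uses Gaussian integration by parts, which suits a dependent trajectory. For Gaussian rollouts satisfying the conditioning bounds of Assumption~\ref{as}, the contributions are:
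\begin{enumerate}
\item We show that, from $\tilde O(d^2)$ samples, reusing the rollout has no first-order effect on the regression errors of any smooth algorithm with bounded sensitivity and boundedly many regressions (Proposition~\ref{prop:reuse}).
\item We prove that both approximate methods converge to the same gain, at orders two and three, from $\tilde O(d^2)$ samples (Proposition~\ref{prop:conv}). The midpoint method needs a warm start, or an exact run that converges through stabilizing gains. The constants are polynomial in the conditioning after a warm start, and otherwise exponential in the length of the exact transient. With fewer than $d(d+1)/2$ samples every evaluation is singular.
\item For noise of effective rank proportional to $d$, we couple the error of the limit to an explicit Gaussian matrix in spectral norm (Proposition~\ref{prop:law}). In high dimension this determines the error up to a factor $1+o(1)$, with no logarithmic or conditioning loss.
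\end{enumerate}

\section{Preliminaries}
\begin{center}
\begin{tabular}{p{2.8cm}p{11.5cm}}
Symbol & Meaning\\ \hline
$\bbS^n$ & Real symmetric $n\times n$ matrices, with $\ip XY=\Tr(XY)$\\
$|x|$ & Euclidean norm\\
$\|M\|$, $\|M\|_F$ & Spectral and Frobenius norms (``both norms''); for a tuple, the maximum over its entries\\
$\|\cdot\|_{F\to F}$ & Operator norm induced by the Frobenius norm\\
$\|Y\|_{L^q}$ & $(\EE\|Y\|^q)^{1/q}$, using $\|\cdot\|$ for matrices and $\|\cdot\|_{F\to F}$ for operators\\
GOE matrix & Symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variance $2$ on it and $1$ above it
\end{tabular}
\end{center}

The system is $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_t\in\RR^n$ and $u_t\in\RR^m$. Put $d=n+m$, $z_t=(x_t,u_t)$ and $G=[A\ B]$. The objective is the long-run average of $\EE\,z_t^\tp Qz_t$, where $Q\succ0$. For $P\in\bbS^n$, $H\in\bbS^d$ and a gain $K$, define $A_K=A+BK$ and
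\begin{gather*}
\cG(P)=G^\tp PG,\qquad \Pi_K(H)=\begin{bmatrix}I\\K\end{bmatrix}^\tp H\begin{bmatrix}I\\K\end{bmatrix},\qquad \cL_K=\Id-\Pi_K\cG,\\
\cK(H)=-H_{uu}^{-1}H_{ux},\qquad \cS(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}.
\end{gather*}
A stabilizing gain has value matrix $P_K=\cL_K^{-1}\Pi_K(Q)$. The optimal gain and value are $K^*=\cK(H^*)$ and $P^*=\cS(H^*)$, where $H^*$ is the stabilizing solution of the Riccati equation $H=Q+\cG(\cS(H))$.

\subsection{The rollout and the algorithms}
The data are the transitions $(z_t,x_{t+1})$, $1\le t\le\ell$, generated by $u_t=K_0x_t+e_t$ with a stabilizing gain $K_0$. The vectors $x_0,e_t,w_t$ are independent centered Gaussians with covariances $\Sigma_0,U,W$. As in \cite{gravell,krauth}, $W$ is known. Let $\sigma^2=\|W\|>0$, and let $\Sigma$ be the stationary covariance of $z_t$.

\begin{assumption}\label{as}
The number $\kappa\ge2$ bounds the spectral norms of $G$, $Q$, $Q^{-1}$, $P_{K_0}$, $\Sigma$, $\Sigma^{-1}$ and $\Sigma_0$.
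\end{assumption}

This assumption is in force throughout. Fix a failure probability $\eta\le1/10$, suppose $\ell\ge d^2$, and set
\[
\delta=d/\sqrt\ell,\qquad \lambda=\log(\ell/\eta),\qquad r=\lceil3\lambda\rceil .
\]
The letter $c$ denotes an absolute constant and $C$ a number of the form $\kappa^c$; both may change between occurrences. We write $x\lesssim y$ for $x\le(\kappa\lambda)^cy$. None of these symbols hides a power of the dimension.

If $K$ is stabilizing and $V=\cL_K^{-1}(I)$, then $A_K^\tp VA_K=V-I$. Hence
\begin{equation}\label{eq:stab}
\|A_K^t\|^2\le\|V\|(1-1/\|V\|)^t,\qquad \cL_K^{-1}\text{ has norm at most }\|V\|^2\text{ in both norms}.
\end{equation}
If also $\|P_K\|\le\kappa$, then $\|V\|\le\kappa^2$ and $\|K\|\le\kappa$. This applies to $K_0$ and $K^*$.

Let $\hat\cG(P)\in\bbS^d$ be the least-squares fit of $x_{t+1}^\tp Px_{t+1}-\Tr(PW)$ by a quadratic form in $z_t$, and put $\cE=\hat\cG-\cG$. These linear maps are defined when the Gram operator $H\mapsto\sum_tz_tz_t^\tp(z_t^\tp Hz_t)$ is invertible. The LSTDQ estimate for a gain $K$ and a penalty $S$ solves
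\[
\sum_tz_tz_t^\tp\Big(z_t^\tp(H-S)z_t-x_{t+1}^\tp\Pi_K(H)x_{t+1}+\Tr(\Pi_K(H)W)\Big)=0 .
\]
This system has rank at most $\ell$, so it is singular if $\ell<d(d+1)/2$. When the Gram operator is invertible, it is the second of the equations
\begin{equation}\label{eq:eval}
H=S+\cG(\Pi_KH)\quad\text{(exact)},\qquad H=S+\hat\cG(\Pi_KH)\quad\text{(approximate)}.
\end{equation}
We write $\eval(K,S)$ for the solution of either. Algorithm~\ref{alg} collects standard policy iteration (PI) and the offline midpoint method (MPI) of \cite{gravell}.\footnote{The first pass through Algorithm 4 of \cite{gravell} returns $H_0$ again and only replaces $K_0$ by $\cK(H_0)$. We omit that pass.} The optional warm start is fitted value iteration, and the radius $\rho$ is fixed in Lemma~\ref{lem:ball}. The exact algorithm uses $\cG$ in place of $\hat\cG$ everywhere.

\begin{algorithm}
\caption{Approximate PI and MPI on a fixed rollout}\label{alg}
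\begin{algorithmic}[1]
\STATE Cold start: $H_0=\eval(K_0,Q)$. \\
Warm start: obtain $H_0$ from $H=Q$ by $\lceil\kappa^5\log(2\kappa^4/\rho)\rceil$ updates $H\leftarrow Q+\hat\cG(\cS(H))$.
\FOR{$k=0,1,2,\dots$}
\STATE $H^N=\eval(\cK(H_k),Q)$.
\STATE (PI) $H_{k+1}=H^N$.
\STATE (MPI) $Q^M=\diag(\cS(H_k),0)-H_k+Q$ and $H_{k+1}=\eval\big(\cK(\tfrac12(H_k+H^N)),Q^M\big)+Q-Q^M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Identities}
Completing the square gives
\begin{equation}\label{eq:square}
\Pi_K(H)=\cS(H)+(K-\cK(H))^\tp H_{uu}(K-\cK(H)),\qquad\text{and so}\qquad \cS'(H)=\Pi_{\cK(H)}.
\end{equation}
Consider an approximate step from $H$ to $H^+$. Let $M=H$ for PI and $M=\frac12(H+H^N)$ for MPI. In both cases \eqref{eq:eval} gives
\[
H^+=Q+\hat\cG(P^+),\qquad P^+=\cS(H)+\cS'(M)(H^+-H).
\]
Suppose that $\hat H$ solves the \emph{empirical Riccati equation}
\begin{equation}\label{eq:emp}
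\hat H=Q+\hat\cG(\cS(\hat H)).
\end{equation}
Subtracting, we find, whenever the inverse exists,
\begin{equation}\label{eq:err}
H^+-\hat H=\hat\cG\big(\Id-\Pi_{\cK(M)}\hat\cG\big)^{-1}\Big[\cS(H)-\cS(\hat H)-\cS'(M)(H-\hat H)\Big].
\end{equation}
The same identity holds for an exact step, with $\cG$ and $H^*$ in place of $\hat\cG$ and $\hat H$.

\section{Generic Gaussian estimates}
Write $z_t=\Sigma^{1/2}a_t$ and $w_t=W^{1/2}b_t$, with $b_t$ standard Gaussian. Put $g_t=(a_t,b_t)\in\RR^p$, where $p=d+n\le2d$. Blocks of a $p\times p$ matrix are indexed by $1,2$ accordingly. The vector $g=(g_1,\dots,g_\ell)$ equals $\Gamma\omega$ for a standard Gaussian vector $\omega$. Its covariance $R=\Gamma\Gamma^\tp$ has blocks $R_{st}$.

Let $\bar R_{s-t}$ be the corresponding blocks for the stationary process. Then $\bar R_0=I$ and $\|\bar R_j\|\le C\|A_{K_0}^{|j|-1}\|$ for $j\neq0$. The two processes differ only in the covariance of $x_0$, so $\|R_{st}-\bar R_{s-t}\|\le C\|A_{K_0}^s\|\|A_{K_0}^t\|$. By \eqref{eq:stab},
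\begin{equation}\label{eq:cov}
\sum_j\|\bar R_j\|+\sum_{s,t}\|R_{st}-\bar R_{s-t}\|\le C,\qquad \|R\|\le\max_t\sum_s\|R_{st}\|\le C .
\end{equation}

We use the following standard facts, in which $q\ge1$ and $\omega'$ is an independent copy of $\omega$.
\begin{enumerate}
\item[(F1)] If $f$ is real and $1$-Lipschitz, then $\Pr(|f(\omega)-\EE f|>u)\le2e^{-u^2/2}$ \cite{pisier}.
\item[(F2)] Let $f$ be a Lipschitz or polynomial map into a finite-dimensional normed space. Then $\|f(\omega)-\EE f\|_{L^q}\le\frac\pi2\|Df(\omega)\omega'\|_{L^q}$ \cite[Theorem 2.2]{pisier}.
\item[(F3)] For operators $\cA_i$ on a Euclidean space of dimension $D$, \cite[Theorem 4.1.1]{tropp} gives
\[
\Big\|\sum_i\omega_i\cA_i\Big\|_{L^q}\le c\sqrt{q+\log D}\,\max\Big(\Big\|\sum_i\cA_i^*\cA_i\Big\|,\Big\|\sum_i\cA_i\cA_i^*\Big\|\Big)^{1/2}.
\]
\item[(F4)] If $\cA$ is a linear map into $\bbS^p$ with $\|\cA h\|_F\le|h|$, then $\|\cA\omega\|_{L^q}\le c\sqrt{p+q}$. This follows from (F1) and a $\frac14$-net of the unit sphere with at most $9^p$ points.
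\end{enumerate}
By Jensen's inequality and \eqref{eq:cov}, the $L^q$ norm of a linear function of $\Gamma\omega'$ is at most $C$ times that of the same function of a standard Gaussian vector. Matrix concentration is derived from derivative bounds in a related way in \cite{huang}.

\subsection{Fourth moments of the rollout}
Define
\[
\varphi_t=g_tg_t^\tp-I,\qquad\bar\varphi=\frac1\ell\sum_t\varphi_t,\qquad\cT(X)=\frac1\ell\sum_t\varphi_t\ip{\varphi_t}X,\qquad\cM=\cT-2\,\Id .
\]

\begin{lemma}\label{lem:good}
There are a number $\alpha\lesssim1$ and a compact set $\Omega_0\subset\RR^{\ell p}$ with $\Pr(g\notin\Omega_0)\le e^{-r^3}$ such that, on the open $1/\ell$-neighborhood $\Omega$ of $\Omega_0$,
\[
\max_t|g_t|^2\lesssim d,\qquad\|\bar\varphi\|\lesssim\frac{\delta}{\sqrt d},\qquad\sup_{|v|=1}\sum_t(|v^\tp g_t|-\alpha)_+^2\lesssim d,\qquad\|\cM\|_{F\to F}\lesssim\delta .
\]
\end{lemma}
\begin{proof}
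We show that each bound fails with probability at most $e^{-r^3}/4$. The first follows from (F1). For the second, fix a unit vector $v$. The function $(\sum_t(v^\tp g_t)^2)^{1/2}$ is $C$-Lipschitz in $\omega$, and its second moment is within $C$ of $\ell$. By (F1) its distance from $\sqrt\ell$ is $\lesssim\sqrt d$, simultaneously over a $\frac14$-net. This gives $\|\bar\varphi\|\lesssim\sqrt{d/\ell}$.

For the third, let $f_v=(\sum_t(|v^\tp g_t|-\alpha)_+^2)^{1/2}$, and choose $\alpha\lesssim1$ so that $\EE f_v^2\le1$ whenever $|v|\le2$. For such $v$ the function $f_v$ is $C$-Lipschitz in $\omega$. So $f_v\lesssim\sqrt d$ on twice the net. The convex hull of that set contains the unit ball, and $f_v$ is convex in $v$.

For the fourth, we have $\EE\ip{\varphi_t}X^2=2\Tr((XR_{tt})^2)+(\Tr X(R_{tt}-I))^2$. Thus $\|\EE\cM\|_{F\to F}\lesssim d/\ell$. The derivative of $\cT$ in the $i$th coordinate of $g_t$ is $\cA_{ti}+\cA_{ti}^*$, where
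\[
\cA_{ti}(X)=\ell^{-1}(\mathbf e_ig_t^\tp+g_t\mathbf e_i^\tp)\ip{\varphi_t}X
\]
and $\mathbf e_i$ is a coordinate vector. With $\mu=p+\max_t|g_t|^2$ we have $\|\varphi_t\|_F\le\mu$ and
\[
\sum_{t,i}\cA_{ti}^*\cA_{ti}\preceq\frac{4\mu^2}\ell\cT,\qquad
\sum_{t,i}\|\cA_{ti}^*X\|_F^2=\frac4{\ell^2}\sum_t\|\varphi_t\|_F^2|Xg_t|^2\le\frac{4\mu^2}\ell\|I+\bar\varphi\|\|X\|_F^2 .
\]
Let $q=r^3+2$ and $x=\|\cT-\EE\cT\|_{L^q}$. The tail bounds above give $\|\mu\|_{L^{2q}}\lesssim d$ and $\|\bar\varphi\|_{L^q}\lesssim1$. So (F2), (F3) and Cauchy--Schwarz give $x\lesssim\delta\sqrt{1+x}$. Hence $x\lesssim\delta$, and Markov's inequality applies.

Let $\Omega_0$ be the set on which the four bounds hold. Moving $g$ by $1/\ell$ changes $\bar\varphi$ by $\lesssim\sqrt d/\ell$, changes $f_v$ by at most $1/\ell$, and changes $\cT$ by $\lesssim d^{3/2}/\ell$. So the bounds persist on $\Omega$.
\end{proof}

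The complement of $\Omega_0$ is negligible in moment bounds. Indeed, Cauchy--Schwarz and $r\ge\log\ell$ give
\begin{equation}\label{eq:crude}
\|\zeta\|_{L^{2r}}\le(\kappa\lambda\ell)^c\quad\Longrightarrow\quad\|\zeta1_{g\notin\Omega_0}\|_{L^r}\le(\kappa\lambda\ell)^ce^{-r^2/2}\lesssim1/\ell .
\end{equation}

\subsection{Data-dependent arguments}
Lemma~\ref{lem:good} gives only $\|\cM(X)\|\lesssim\sqrt d\,\delta\|X\|$. We now remove the factor $\sqrt d$ for matrices $X$ that depend on the data in a controlled way.

Let $X$ be a $C^1$ matrix function on $\Omega$. Write $\partial_h$ for the derivative in direction $h\in\RR^{\ell p}$, and $\partial_{t,v}$ for the derivative that moves only $g_t$, in direction $v\in\RR^p$. At each point of $\Omega$ define
\[
[X]=\sqrt d\sup_{|h|=1}\|\partial_hX\|_F+\sup_{|v|=1}\Big(\sum_t\|\partial_{t,v}X\|_F^2\Big)^{1/2},\qquad\sN(X)=\|X\|+[X].
\]
The first term of $[X]$ will control fluctuations, and the second will control bias. We have the product rule $[XY]\le\|X\|[Y]+[X]\|Y\|$. Also, if $\|\partial_hY\|_F\le\sum_ic_i\|\partial_hX_i\|_F$ for every $h$, then $[Y]\le\sum_ic_i[X_i]$.

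\begin{lemma}\label{lem:key}
(i) On $\Omega$ we have $\sN(\sqrt d\,\bar\varphi)\lesssim\delta$ and $[\cM(X)]\lesssim\delta\,\sN(X)$.

(ii) If $\sN(X)\le1$ throughout $\Omega$, then with probability at least $1-2e^{-r}$ we have $g\in\Omega_0$ and $\|\cM(X)\|\lesssim\delta$.
\end{lemma}
\begin{proof}
(i) The first claim follows from $\|\partial_h\bar\varphi\|_F\lesssim|h|/\sqrt\ell$ and $\|\partial_{t,v}\bar\varphi\|_F\lesssim\sqrt d\,|v|/\ell$. For the second, put $q_t=\ip{\varphi_t}X$. Then
\begin{equation}\label{eq:dM}
\partial_h(\cM(X))=\cM(\partial_hX)+\frac1\ell\sum_tq_t(h_tg_t^\tp+g_th_t^\tp)+\frac2\ell\sum_t(h_t^\tp Xg_t)\varphi_t .
\end{equation}
The first term contributes $\lesssim\delta[X]$. For the other two we may assume $\|X\|\le1$. Lemma~\ref{lem:good} gives $|q_t|\lesssim d$ and $\sum_tq_t^2=\ell\ip X{\cT X}\lesssim\ell d$. For every unit vector $v$ it also gives
\[
\sum_tq_t^2(v^\tp g_t)^2\le2\alpha^2\sum_tq_t^2+2\max_tq_t^2\sum_t(|v^\tp g_t|-\alpha)_+^2\lesssim\ell d+d^3\lesssim\ell d .
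\]
So the matrix with columns $q_tg_t$ has spectral norm $\lesssim\sqrt{\ell d}$. Moreover, $\|\sum_ty_t\varphi_t\|_F^2\le\ell\|\cT\|_{F\to F}\sum_ty_t^2$ for all scalars $y_t$. Therefore the last two terms of \eqref{eq:dM} have Frobenius norm $\lesssim\sqrt{d/\ell}\,|h|$. For the derivative $\partial_{t,v}$, their Frobenius norm is
\begin{equation}\label{eq:single}
\lesssim\ell^{-1}\big(\sqrt d\,|q_t|+d\,|v^\tp Xg_t|\big).
\end{equation}
Since $\sum_t(v^\tp Xg_t)^2\le\ell\|I+\bar\varphi\|$, the squares of these bounds sum to $\lesssim\delta^2$.

(ii) Let $\chi=(1-2\ell\operatorname{dist}(g,\Omega_0))_+$, and let $Y=\chi\cM(X)$, extended by zero. This is a Lipschitz function of $\omega$. At almost every $\omega$ with $g\in\Omega_0$ the derivative of $\chi$ vanishes, because $\chi$ is maximal there. At such points, (i) bounds the derivative of $Y$, as a map into the Frobenius norm, by $\lesssim\delta/\sqrt d$. Elsewhere we use \eqref{eq:crude}. Then (F2) and (F4) give $\|Y-\EE Y\|_{L^r}\lesssim\delta$.

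To bound the mean, fix a unit vector $v$. Put $\zeta_t=v^\tp g_t$ and $h^t=(R_{st}v)_s$. Then
\[
v^\tp(\EE Y)v=\frac1\ell\sum_t\EE[(\zeta_t^2-1)\chi q_t]-2\EE[\chi\,v^\tp Xv].
\]
Gaussian integration by parts gives
\[
\EE[(\zeta_t^2-v^\tp R_{tt}v)\chi q_t]=\EE\Big[\zeta_t\Big(2\chi\,g_t^\tp XR_{tt}v+\chi\ip{\varphi_t}{\partial_{h^t}X}+q_t\,\partial_{h^t}\chi\Big)\Big].
\]
Average this over $t$. By \eqref{eq:cov}, replacing $R_{tt}$ by $I$ on both sides costs $\lesssim d/\ell$. The first term on the right becomes $2\EE[\chi v^\tp(I+\bar\varphi)Xv]$, which cancels $2\EE[\chi v^\tp Xv]$ up to $\lesssim\delta$. The third term is covered by \eqref{eq:crude}. By Cauchy--Schwarz, the integrand of the second is at most
\[
\frac1\ell\max_t\|\varphi_t\|_F\Big(\sum_t\zeta_t^2\Big)^{1/2}\Big(\sum_t\|\partial_{h^t}X\|_F^2\Big)^{1/2}\lesssim\delta\Big(\sum_t\|\partial_{h^t}X\|_F^2\Big)^{1/2}.
\]
Now write
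\[
\partial_{h^t}=\sum_s\partial_{s,\bar R_{s-t}v}+\sum_s\partial_{s,(R_{st}-\bar R_{s-t})v}.
\]
Apply Minkowski's inequality, grouping the first sum by the lag $s-t$. By \eqref{eq:cov}, the last square root is at most $C[X]$. Hence $\|\EE Y\|\lesssim\delta$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Coupling with a Gaussian matrix}
The next lemma is the Stein-kernel transport bound of Ledoux, Nourdin and Peccati \cite{lnp}. We include a proof because we need it for an arbitrary norm.

\begin{lemma}\label{lem:stein}
Let $\Xi$ be a random vector and $\tau$ a random operator on a Euclidean space, both with all moments finite. Suppose $\EE[f(\Xi)\Xi]=\EE[\tau\nabla f(\Xi)]$ for all smooth compactly supported $f$. Let $\zeta$ be standard Gaussian and independent of $(\Xi,\tau)$. For any norm, on an extension of the probability space, there is a standard Gaussian $\zeta'$ with $\|\Xi-\zeta'\|_{L^r}\le\|(\Id-\tau)\zeta\|_{L^r}$.
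\end{lemma}
\begin{proof}
Put $\Xi_\theta=\Xi\cos\theta+\zeta\sin\theta$. The hypothesis and integration by parts in $\zeta$ give
\[
\frac d{d\theta}\EE f(\Xi_\theta)=\sin\theta\cos\theta\,\EE\Tr\big((\Id-\tau)\nabla^2f(\Xi_\theta)\big)=\cos\theta\,\EE\ip{(\Id-\tau)\zeta}{\nabla f(\Xi_\theta)}.
\]
So the laws of $\Xi_\theta$ solve the continuity equation with the square-integrable velocity field $V_\theta(x)=\cos\theta\,\EE[(\Id-\tau)\zeta\mid\Xi_\theta=x]$. By the superposition principle \cite[Theorem 8.2.1]{ags}, they are the marginals of a random absolutely continuous path with $\dot x_\theta=V_\theta(x_\theta)$. By Minkowski's and Jensen's inequalities,
\[
\|x_0-x_{\pi/2}\|_{L^r}\le\|(\Id-\tau)\zeta\|_{L^r}\int_0^{\pi/2}\cos\theta\,d\theta .
\]
Draw $\zeta'$ from the conditional law of $x_{\pi/2}$ given $x_0=\Xi$.
\end{proof}

We control the kernel by second derivatives, following the idea of second-order Poincar\'e inequalities \cite{chatterjee}.

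\begin{lemma}\label{lem:goe}
Let $X\in\bbS^p$ be deterministic, with $X_{11}=0$, $\|X\|_F^2=d$ and $\|X\|\le C$. On an extension of the probability space there is a $d\times d$ GOE matrix $Z$ such that, with probability at least $1-3e^{-r}$,
\[
\big\|\cM(X)_{11}-\sqrt{2d/\ell}\,Z\big\|\lesssim\delta(\delta+1/d),\qquad|\Tr\cM(X)_{11}|\lesssim\delta,\qquad|\ip{\bar\varphi}X|\lesssim\delta/\sqrt d .
\]
\end{lemma}
\begin{proof}
Put $q_t=\ip{\varphi_t}X$ and $\Xi=(4d\ell)^{-1/2}\sum_tq_t(\varphi_t)_{11}$, so that $\cM(X)_{11}=2\sqrt{d/\ell}\,\Xi$. We regard each $T\in\bbS^d$ as an element of $\bbS^p$ by padding with zeros.

\emph{Covariance.} The vector $b_t$ is independent of $g_1,\dots,g_{t-1},a_t$, and $X_{11}=0$. So the $q_t$, and the terms of $\Xi$, are martingale differences. Also $\EE[q_t^2\mid a_t]=2d+4\ip{\varphi_t}{X_{12}X_{21}}$. If $R_{tt}=I$, Wick's formula gives
\[
\EE[q_t^2\ip{\varphi_t}T^2]=4d\|T\|_F^2+32\Tr(T^2X_{12}X_{21}).
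\]
For general $R_{tt}$ it gives the same expression up to $\lesssim d^2\|R_{tt}-I\|\|T\|_F^2$. Hence
\[
\|\Cov\Xi-\Id\|_{F\to F}\lesssim1/d+d/\ell .
\]
In particular $\EE(\Tr\Xi)^2\lesssim d$, and likewise $\EE\ip{\bar\varphi}X^2\lesssim d/\ell$. A Gaussian polynomial of degree at most four has $L^r$ norm at most $r^2$ times its $L^2$ norm \cite{janson}. The last two claims follow by Markov's inequality.

\emph{The kernel.} Let $\cJ(g):\RR^{\ell p}\to\bbS^d$ be the derivative of $\Xi$. Let $g^u=ug+\sqrt{1-u^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. The Gaussian covariance identity $\Cov(f_1,f_2)=\int_0^1\EE[\nabla f_1(g^u)^\tp R\,\nabla f_2(g)]\,du$ shows that
\[
\tau=\int_0^1\tau_u\,du,\qquad\tau_u=\cJ(g^u)R\cJ(g)^*,
\]
satisfies the hypothesis of Lemma~\ref{lem:stein}, and that $\EE\tau=\Cov\Xi$. We claim that $\|\tau_u-\EE\tau_u\|_{L^r}\lesssim\delta$ for every $u$.

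Apply (F2). Up to an adjoint, each of the two terms in the derivative of $\tau_u$ has the form $(\partial_h\cJ)(g)R\cJ(g')^*$. Here $g$ and $g'$ both have the law of the rollout, and $h$ is an independent Gaussian vector with covariance $R$. By (F3) and \eqref{eq:crude}, it suffices to bound both variance sums of the operators
\[
\cA_{ti}=(\partial_{t,\mathbf e_i}\cJ)(g)R\cJ(g')^*
\]
by $\lesssim\delta^2$ when $g,g'\in\Omega_0$.

Let $S_t:\bbS^d\to\RR^p$ be the $t$th block row of $R\cJ(g')^*$. The proof of Lemma~\ref{lem:key}(i) shows that $\cJ(g')$ has norm $\lesssim1$. By \eqref{eq:single}, each of its $\ell$ blocks has norm $\lesssim\delta$. With \eqref{eq:cov}, this gives
\begin{equation}\label{eq:St}
|S_tT|\lesssim\delta\|T\|_F,\qquad\sum_t|S_tT|^2\lesssim\|T\|_F^2 .
\end{equation}
The Hessian of $\ip T\Xi$ is block diagonal, with blocks
\[
D_t(T)=(d\ell)^{-1/2}\big(q_tT+\ip{\varphi_t}TX+2Tg_tg_t^\tp X+2Xg_tg_t^\tp T\big).
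\]
Lemma~\ref{lem:good} gives $\sum_tq_t^2\lesssim\ell d$ and $\sum_t(\ip{\varphi_t}T^2+|Tg_t|^2)\lesssim\ell\|T\|_F^2$. This yields the first bound in \eqref{eq:Dt} below. For the second, let $(T_k)$ be an orthonormal basis of $\bbS^d$, so that $\sum_k|T_ky|^2\le d|y|^2$. Apply each of the four terms in parentheses to a unit vector $y$, take $T=T_k$, and sum the squared norms over $k$. The results are $\lesssim d^3,d^2,d^3,d^2$ respectively. Thus
\begin{equation}\label{eq:Dt}
\sum_t\|D_t(T)\|_F^2\lesssim\|T\|_F^2,\qquad\sum_k|D_t(T_k)y|^2\lesssim\delta^2|y|^2 .
\end{equation}
Since $\ip T{\cA_{ti}T'}=\mathbf e_i^\tp D_t(T)S_tT'$, the bounds \eqref{eq:St} and \eqref{eq:Dt} give
\[
\sum_{t,i}\|\cA_{ti}^*T\|_F^2\lesssim\delta^2\sum_t\|D_t(T)\|_F^2\lesssim\delta^2\|T\|_F^2,\qquad
\sum_{t,i}\|\cA_{ti}T\|_F^2=\sum_{t,k}|D_t(T_k)S_tT|^2\lesssim\delta^2\|T\|_F^2 .
\]
This proves the claim, and so $\|\tau-\Id\|_{L^r}\lesssim\delta+1/d$.

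A standard Gaussian vector in $\bbS^d$ is a GOE matrix divided by $\sqrt2$. Lemma~\ref{lem:stein}, applied with the spectral norm, and (F4) now give $\|\Xi-Z/\sqrt2\|_{L^r}\lesssim\sqrt d(\delta+1/d)$. Markov's inequality gives the first claim.
\end{proof}

\section{Exact policy iteration with perturbed penalties}
This section is deterministic. We will compare the approximate algorithm with an exact one in which each call receives its own perturbation $E_j\in\bbS^d$.

In a \emph{perturbed run}, if the $j$th call is $\eval(K,S)$, it is replaced by the exact $\eval(K,S+E_j)$. Its output $H$ satisfies
\begin{equation}\label{eq:pert}
H=S+\cG(\cP_j)+E_j,\qquad\text{where }\cP_j=\Pi_K(H).
\end{equation}
If the $j$th call is a warm-start update, it is replaced by $H\leftarrow Q+\cG(\cP_j)+E_j$, where $\cP_j=\cS(H)$. In either case, the call solves the equation of the approximate algorithm when $E_j=\cE(\cP_j)$. We write $f(H,E)$ for one perturbed PI or MPI step, where $E$ collects its one or two perturbations.

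Call an exact step \emph{regular} if two conditions hold. First, every gain $K$ that it evaluates is stabilizing, with $\|P_K\|\le\kappa$. Second, every matrix $H$ to which it applies $\cK$ satisfies $\|H\|\le\kappa^4$ and $\|H_{uu}^{-1}\|\le\kappa$. Both steps from $H^*$ are regular.

\begin{lemma}\label{lem:smooth}
Suppose that the exact step from $\bar H$ is regular. For $\|H-\bar H\|,\|E\|\le1/C$, the perturbed step is well defined. Its gains $K$ are stabilizing, and $\Pi_K$ and $\cL_K^{-1}$ have norm at most $C$ in both norms. Every matrix $Y(H,E)$ that it computes is smooth, has $\|Y\|\le C$, and satisfies
\[
\|D^iY[U_1,\dots,U_i]\|_\bullet\le C\|U_1\|\cdots\|U_{i-1}\|\,\|U_i\|_\bullet\qquad(i\le3),
\]
where $\|\cdot\|_\bullet$ is either norm.
\end{lemma}
\begin{proof}
The step consists of a bounded number of sums, products, block operations, inversions and Lyapunov solves. An inverse of norm at most $C$ remains so under a spectral perturbation of size $1/C$. For a Lyapunov solve, $V=\cL_K^{-1}(I)$ satisfies $V-A_{K'}^\tp VA_{K'}\succeq I/2$ when $\|K'-K\|\le1/C$. Then $K'$ is stabilizing, $\cL_{K'}^{-1}(I)\preceq2V$, and \eqref{eq:stab} applies. Passing through the operations in order shrinks the radius a bounded number of times.

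Each derivative is a sum of boundedly many terms. In each term every $U_j$ occurs once, and is combined with bounded matrices by products, block operations and the maps $\cL_K^{-1}$. The bound follows from $\|XYZ\|_\bullet\le\|X\|\|Y\|_\bullet\|Z\|$.
\end{proof}

\begin{lemma}\label{lem:ball}
There is a radius $\rho=\kappa^{-c}$ such that the ball $\cB=\{H:\|H-H^*\|\le\rho\}$ has the following properties.

(i) The gain $\cK(H)$ is stabilizing for every $H\in\cB$. For $\|E\|\le1/C$, the map $f(\cdot,E)$ sends $\cB$ into itself, and its derivative has norm at most $\frac12$ in both norms.

(ii) Suppose that the Gram operator is invertible, that $\|\cE\|_{F\to F}\le1/C$, and that $\hat H\in\cB$ solves \eqref{eq:emp}. Let $H\in\cB$, and for MPI suppose also that $H^N\in\cB$. Then the approximate step from $H$ is nonsingular, and
\begin{equation}\label{eq:rate}
\|H^+-\hat H\|_F\le C\|H-\hat H\|^{q-1}\|H-\hat H\|_F\le\tfrac12\|H-\hat H\|_F,
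\end{equation}
where $q=2$ for PI and $q=3$ for MPI.
\end{lemma}
\begin{proof}
(i) The exact form of \eqref{eq:err} shows that $f(H,0)-H^*$ is of second order in $H-H^*$. So $D_Hf(H^*,0)=0$. By Lemma~\ref{lem:smooth}, $D_Hf$ has norm at most $C(\|H-H^*\|+\|E\|)$ in both norms. For small $\rho$ and $E$ this is at most $\frac12$, and then $\|f(H,E)-H^*\|\le\rho/2+C\|E\|\le\rho$.

(ii) For $M\in\cB$ and $K=\cK(M)$, the operator $\Id-\Pi_K\hat\cG=\cL_K-\Pi_K\cE$ has an inverse of $F\to F$ norm at most $C$. So $\Id-\hat\cG\Pi_K$ is also invertible, and the evaluation is nonsingular. It remains to bound the bracket in \eqref{eq:err}. Put $\Delta=H-\hat H$.

For PI, Taylor's formula and Lemma~\ref{lem:smooth} bound the bracket by $C\|\Delta\|\|\Delta\|_F$. For MPI, let $M'=\frac12(H+\hat H)$, so that $M-M'=\frac12(H^N-\hat H)$. Then
\[
\|\cS(H)-\cS(\hat H)-\cS'(M')\Delta\|_F\le C\|\Delta\|^2\|\Delta\|_F,\qquad\|(\cS'(M')-\cS'(M))\Delta\|_F\le C\|\Delta\|\|H^N-\hat H\|_F,
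\]
and the PI bound applies to $H^N$. These constants do not grow when $\rho$ is decreased, so a small enough $\rho$ gives the factor $\frac12$.
\end{proof}

We say that an exact cold-started run has \emph{entry time} $k_0$ if its first $k_0$ steps are regular and $\|H_{k_0}-H^*\|\le\rho/2$.

Exact PI always has an entry time $k_0\le C$. Indeed, write $H_k=Q+\cG(P_k)$. By Hewer's theorem \cite{hewer} the gains are stabilizing, and $P^*\preceq P_{k+1}\preceq\cS(H_k)\preceq P_k$. So every step is regular. Since $\cS(H_k)\preceq\Pi_{K^*}(H_k)$, we also have $P_{k+1}-P^*\preceq A_{K^*}^\tp(P_k-P^*)A_{K^*}$, and \eqref{eq:stab} applies.

For MPI, suppose that the exact run evaluates only stabilizing gains and converges to $H^*$. Then all its steps are regular once $\kappa$ is large enough, so it has a finite entry time.

For $\Lambda\ge1$, call a deterministic map $\cP=(\cP_1,\dots,\cP_J)$ from $\{E\in(\bbS^d)^J:\|E\|<1/\Lambda\}$ to $(\bbS^n)^J$ \emph{$\Lambda$-admissible} if it is $C^1$, if $J\le\Lambda$ and $\|\cP(0)\|\le\Lambda$, and if its derivative has norm at most $\Lambda$ in both norms.

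\begin{lemma}\label{lem:run}
Consider PI or MPI, either cold-started with entry time $k_0$, or warm-started with $k_0=0$. Stop at $H_{k_1}$, where $k_1=k_0+\lceil\log_2(4\sqrt d)\rceil$. The perturbed run defines a $\Lambda$-admissible map $E\mapsto(\cP_j)_j$ with $\Lambda=(\kappa^{k_0+1}\lambda)^c$. On the domain of this map, all evaluated gains satisfy the conclusions of Lemma~\ref{lem:smooth}, and all matrices $H_k$ and $H^N$ from step $k_0$ onward lie in $\cB$.
\end{lemma}
\begin{proof}
Consider a cold start. By Lemma~\ref{lem:smooth}, the initial evaluation and each of the first $k_0$ steps multiply perturbations and derivatives by at most $C$. For $\|E\|<1/\Lambda$, the run therefore stays in the neighborhoods of that lemma and reaches $\cB$ at step $k_0$. By Lemma~\ref{lem:ball}(i), each later step stays in $\cB$, halves the existing derivative, and adds at most $C$ to it.

For a warm start, let $H^{(j)}$ be the matrix after $j$ updates, with $P^{(j)}=\cS(H^{(j)})$, $K_j=\cK(H^{(j)})$ and $A_j=A_{K_j}$ for $j\ge1$. The map $\cS$ is monotone and positively homogeneous on positive definite matrices. If $\|E\|\le1/(2\kappa)$, induction gives $I/(2\kappa)\preceq H^{(j)}\preceq2H^*$. Also $A_j^\tp P^{(j-1)}A_j\preceq P^{(j)}$, so every product $A_i\cdots A_j$ has norm at most $2\kappa$. By \eqref{eq:square}, derivatives obey
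\[
\dot P^{(j)}=\Pi_{K_j}(\dot E_j)+A_j^\tp\dot P^{(j-1)}A_j .
\]
They are therefore bounded by $Cj$ in both norms.

For $E=0$ we have $H^{(j)}\preceq H^*$. Moreover, $H^{(j)}\succeq(1-s)H^*$ with $0\le s\le1$ implies
\[
H^{(j+1)}\succeq(1-s)H^*+sQ\succeq\big(1-s(1-\kappa^{-5})\big)H^* .
\]
So the exact warm start ends within $\rho/2$ of $H^*$, after at most $C$ updates. The perturbed warm start then ends in $\cB$, and we conclude as before.
\end{proof}

\section{Approximate policy iteration on a fixed rollout}
From now on $\ell\ge(\kappa\lambda)^cd^2$, with $c$ large enough that the quantities shown to be $\lesssim\delta$ are small.

\subsection{State-action value estimation}
We first express the regression error through $\cM$. For $P\in\bbS^n$ and $E\in\bbS^d$, put $\tilde E=\Sigma^{1/2}E\Sigma^{1/2}$ and
\[
X=\cX(P,E)=\begin{bmatrix}-\tilde E&\Sigma^{1/2}G^\tp PW^{1/2}\\W^{1/2}PG\Sigma^{1/2}&W^{1/2}PW^{1/2}\end{bmatrix}.
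\]
In both norms, $\|X\|_\bullet\le C(\sigma\|P\|_\bullet+\|E\|_\bullet)$. The candidate fit $\cG(P)+E$ has residual $\ip{\varphi_t}X-\Tr\tilde E$ at time $t$. With $Y=\cM(X)_{11}$, the normal equations therefore read
\[
2\tilde E+(\Tr\tilde E)(I+\bar\varphi_{11})=Y+\ip{\bar\varphi}XI .
\]
Taking traces eliminates $\Tr\tilde E$ from the left side. To state the result, put
\[
\nu(\cdot)=\frac{\Tr(\cdot)}d,\qquad\Phi=\sqrt d\,\bar\varphi,\qquad\Theta=\frac{(2/\sqrt d+\nu(\Phi_{11}))I-\Phi_{11}}{1+2/d+\nu(\bar\varphi_{11})}.
\]
On $\Omega$ the normal equations are equivalent to $E=\cU(\cX(P,E))$, where
\begin{equation}\label{eq:U}
\cU(X)=\tfrac12\Sigma^{-1/2}\Big(Y-\nu(Y)I+\big(\nu(Y)/\sqrt d+\nu(\Phi X)\big)\Theta\Big)\Sigma^{-1/2}.
\end{equation}
The map $M\mapsto\nu(M)I_d$ has norm at most $2$ in both norms. On $\Omega$ we have $\sN(\Phi)\lesssim\delta$, $\sN(\Theta)\lesssim1$ and $|\nu(Y)|\le\|Y\|_F/\sqrt d\lesssim\delta\|X\|$. So Lemmas~\ref{lem:good} and~\ref{lem:key} carry over to $\cU$:
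\begin{enumerate}
\item[(U1)] $\|\cU\|_{F\to F}\lesssim\delta$ and $[\cU(X)]\lesssim\delta\,\sN(X)$ on $\Omega$.
\item[(U2)] If $\sN(X)\le1$ throughout $\Omega$, then $g\in\Omega_0$ and $\|\cU(X)\|\lesssim\delta$ with probability at least $1-2e^{-r}$.
\end{enumerate}
By (U1), any solution of the normal equations satisfies $\|E\|_F\lesssim\delta(\sigma\|P\|_F+\|E\|_F)$. Taking $P=0$ shows that the Gram operator is invertible on $\Omega$. For general $P$ we obtain
\begin{equation}\label{eq:EF}
\|\cE\|_{F\to F}\lesssim\sigma\delta\quad\text{on }\Omega .
\end{equation}

The next proposition treats regressions whose targets depend on the regression errors themselves. In spectral norm, each error agrees to first order with a term in which the target is the one from the error-free run.

\begin{proposition}\label{prop:reuse}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{as} hold, let $\cP$ be $\Lambda$-admissible, and suppose $\epsilon:=(\kappa\lambda\Lambda)^cd/\sqrt\ell\le1$. With probability at least $1-\eta/10$, we have $g\in\Omega_0$ and there is a tuple $E$ with $\|E\|<1/\Lambda$ such that, for every $j$,
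\[
E_j=\cE(\cP_j(E)),\qquad\|E_j\|\le\sigma\epsilon,\qquad\big\|E_j-\cU(\cX(\cP_j(0),0))\big\|\le\sigma\epsilon^2 .
\]
\end{proposition}
\begin{proof}
In this proof $\lesssim$ also hides powers of $\Lambda$. Let $\theta=(\kappa\lambda\Lambda)^{c'}\sigma\delta$, where $c'$ is chosen below. We then take $c$ so much larger than $c'$ that $2\theta<\min(\sigma,1/\Lambda)$.

Choose a smooth function $\psi:\RR\to[-2\theta,2\theta]$ with $|\psi'|\le1$ that is the identity on $[-\theta,\theta]$. Applied to eigenvalues, it defines a $C^1$ map on symmetric matrices that is $1$-Lipschitz in Frobenius norm \cite[Theorem V.3.3]{bhatia}. For $g\in\Omega$ consider the clipped equations
\[
E_j=\cU(X_j),\qquad X_j=\cX\big(\cP_j(\psi(E)),\psi(E_j)\big).
\]
By (U1), the right side has Frobenius Lipschitz constant $\lesssim\delta$ in $E$, so it is a contraction. There is a unique solution $E(g)$, and it is $C^1$ by the implicit function theorem.

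Throughout $\Omega$ we have $\|X_j\|\lesssim\sigma$ and $[X_j]\lesssim\sum_i[E_i]$. So (U1) gives
\[
\sum_j[E_j]\lesssim\delta\Big(\sigma+\sum_j[E_j]\Big).
\]
Absorbing the last term, we get $[E_j]\lesssim\sigma\delta$, and hence $\sN(X_j)\lesssim\sigma$. By (U2), $\|E_j\|\lesssim\sigma\delta$ for all $j$, outside an event of probability $2Je^{-r}$. None of these implicit constants depends on $c'$. We may therefore choose $c'$ so that this bound is at most $\theta$. The clipping is then inactive, and the equations say that $E_j=\cE(\cP_j(E))$.

Finally, throughout $\Omega$ we have $\sN\big(X_j-\cX(\cP_j(0),0)\big)\lesssim\theta+\sigma\delta\lesssim\sigma\delta$. A second use of (U2) gives the last bound. Since $J\le\Lambda\le\ell$, the total failure probability is at most $4\ell e^{-r}\le\eta/10$.
\end{proof}

\subsection{Convergence to a common limit}
We say that a run of Algorithm~\ref{alg} \emph{converges to $\hat H$ from step $k_0$} if three conditions hold:
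\begin{itemize}
\item all its linear systems are nonsingular;
\item every gain that it evaluates stabilizes the true system;
\item every step $H_k\mapsto H_{k+1}$ with $k\ge k_0$ satisfies \eqref{eq:rate}.
\end{itemize}
The last condition gives $H_k\to\hat H$, quadratically for PI and cubically for MPI.

\begin{proposition}\label{prop:conv}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{as} hold, and suppose $\ell\ge(\kappa\lambda)^cd^2$. With probability at least $1-\eta/2$, all of the following hold.
\begin{enumerate}
\item[(a)] The empirical Riccati equation \eqref{eq:emp} has exactly one solution $\hat H$ in $\cB$. The gain $\hat K=\cK(\hat H)$ is the optimal gain for the true system with penalty $Q+\hat E$, where $\hat E=\cE(\cS(\hat H))$. Moreover, $\|\hat E\|+\|\hat K-K^*\|\lesssim\sigma d/\sqrt\ell$.
\item[(b)] With the warm start, approximate PI and approximate MPI both converge to $\hat H$ from step $0$.
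\item[(c)] With the cold start, each method converges to $\hat H$ from step $k_0$, provided that its exact run has least entry time $k_0$ and $\ell\ge(\kappa^{k_0+1}\lambda)^cd^2$. For PI there is always an entry time $k_0\le C$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Proposition~\ref{prop:reuse} once for (a), and once for each of the four runs whose hypothesis holds.

(a) For $\|E\|\le1/C$, Lemma~\ref{lem:ball}(i) shows that the perturbed PI step has a unique fixed point $H(E)$ in $\cB$. It satisfies $H(E)=Q+E+\cG(\cS(H(E)))$ and has a stabilizing gain. So $\cK(H(E))$ is optimal for the penalty $Q+E\succ0$. By implicit differentiation, $H(E)$ obeys the derivative bounds of Lemma~\ref{lem:smooth}. Thus $E\mapsto\cS(H(E))$ is $C$-admissible.

Proposition~\ref{prop:reuse} gives $\hat E=\cE(\cS(H(\hat E)))$ with $\|\hat E\|\lesssim\sigma\delta$. Then $\hat H=H(\hat E)$ solves \eqref{eq:emp}, the gain bound follows, and $\|\hat H-H^*\|\le\rho/2$. By \eqref{eq:EF}, Lemma~\ref{lem:ball}(ii) applies. Any other solution in $\cB$ is fixed by the approximate PI step, so \eqref{eq:rate} forces it to equal $\hat H$.

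(b), (c) Apply Proposition~\ref{prop:reuse} to the map of Lemma~\ref{lem:run}. We obtain a perturbed run in which $E_j=\cE(\cP_j)$ for every call. By \eqref{eq:pert}, each evaluation in this run solves the approximate equation in \eqref{eq:eval}. That equation is nonsingular, because $\|\cL_K^{-1}\Pi_K\cE\|_{F\to F}\le\frac12$ by \eqref{eq:EF}. Induction over the calls shows that the approximate run equals the perturbed run up to $H_{k_1}$.

In particular its gains are stabilizing, and Lemma~\ref{lem:ball}(ii) applies for $k_0\le k<k_1$. Hence
\[
\|H_{k_1}-\hat H\|_F\le2^{k_0-k_1}\cdot2\rho\sqrt d\le\rho/2 .
\]
The Frobenius ball of radius $\rho/2$ about $\hat H$ lies in $\cB$. By \eqref{eq:rate} it is invariant under the PI step. So it contains the intermediate matrix $H^N$, and it is invariant under the MPI step as well. Thus Lemma~\ref{lem:ball} applies at all later steps.
\end{proof}

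\subsection{The law of the limit}
Two quantities describe the limit. The first is the stationary variance of the temporal-difference noise at $P^*$,
\[
\gamma=4\Tr(P^*WP^*G\Sigma G^\tp)+2\Tr(P^*WP^*W).
\]
The second is the derivative of the optimal gain with respect to the penalty. Differentiating the equation for $H(E)$ and using \eqref{eq:square}, we find that it is
\[
\cD(E)=-(H^*_{uu})^{-1}\big(\dot H_{ux}+\dot H_{uu}K^*\big),\qquad\dot H=E+\cG\cL_{K^*}^{-1}\Pi_{K^*}(E).
\]
For a $d\times d$ GOE matrix $Z$, put $\Delta_Z=\cD(\Sigma^{-1/2}Z\Sigma^{-1/2})$ and
\[
\mu_K=\EE\|\Delta_Z\|,\qquad\mu_P=\EE\big\|\cL_{K^*}^{-1}(\Delta_Z^\tp H^*_{uu}\Delta_Z)\big\|^{1/2}.
\]
These numbers do not depend on $\ell$.

\begin{proposition}\label{prop:law}
Let Assumption~\ref{as} hold. Suppose $\ell\ge(\kappa\lambda)^cd^2$ and $\Tr W\ge d\sigma^2/\kappa$. Then $\gamma/(\sigma^2d)$, $\mu_K/\sqrt d$ and $\mu_P/\sqrt d$ lie in $[1/C,C]$. On an extension of the probability space there is a GOE matrix $Z$ such that, with probability at least $1-\eta$, the conclusions of Proposition~\ref{prop:conv} hold and
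\begin{gather}
\Big\|\hat E-\sqrt{\tfrac{\gamma}{4\ell}}\,\Sigma^{-1/2}Z\Sigma^{-1/2}\Big\|+\Big\|\hat K-K^*-\sqrt{\tfrac\gamma{4\ell}}\,\Delta_Z\Big\|\lesssim\frac{\sigma d}{\sqrt\ell}\Big(\frac d{\sqrt\ell}+\frac1d\Big),\label{eq:law}\\
\bigg|\frac{\|\hat K-K^*\|}{\mu_K\sqrt{\gamma/(4\ell)}}-1\bigg|+\bigg|\frac{\|P_{\hat K}-P^*\|}{\mu_P^2\,\gamma/(4\ell)}-1\bigg|\lesssim\frac d{\sqrt\ell}+\frac1{\sqrt d}.\label{eq:floor}
\end{gather}
\end{proposition}
\begin{proof}
Let $X^*=\cX(P^*,0)$. Then $\gamma=2\|X^*\|_F^2\le C\sigma^2d$. Since $G\Sigma G^\tp+W=\Sigma_{xx}$, we also have
\[
\gamma\ge2\Tr(WP^*\Sigma_{xx}P^*)\ge2\kappa^{-3}\Tr W\ge\sigma^2d/C .
\]
So Lemma~\ref{lem:goe} applies to $\sqrt{2d/\gamma}\,X^*$. With $Y=\cM(X^*)_{11}$, it gives
\[
\|Y-\sqrt{\gamma/\ell}\,Z\|\lesssim\sigma\delta(\delta+1/d),\qquad|\nu(Y)|+|\nu(\Phi X^*)|\lesssim\sigma\delta/d .
\]
Proposition~\ref{prop:reuse}, as used in part (a) above, gives $\|\hat E-\cU(X^*)\|\lesssim\sigma\delta^2$. Substituting in \eqref{eq:U} bounds the first term of \eqref{eq:law}. The second term follows from Taylor's formula $\|\hat K-K^*-\cD(\hat E)\|\le C\|\hat E\|^2$, since $\cD$ has norm at most $C$ in both norms.

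Next we bound $\mu_K$ and $\mu_P$. Given $V\in\RR^{m\times n}$, define $E$ by $z^\tp Ez=-2(u-K^*x)^\tp H^*_{uu}Vx$. Then $\Pi_{K^*}(E)=0$, $\cD(E)=V$ and $\|E\|_F\le C\|V\|_F$. So the covariance of the Gaussian matrix $\Delta_Z$ lies between $\Id/C$ and $C\,\Id$. By Jensen's inequality, $\mu_K$ is within a factor $C$ of the mean spectral norm of a standard Gaussian $m\times n$ matrix. That mean is of order $\sqrt d$.

The expression $|\Delta|_*=\|\cL_{K^*}^{-1}(\Delta^\tp H^*_{uu}\Delta)\|^{1/2}$ is the operator norm of $x\mapsto((H^*_{uu})^{1/2}\Delta A_{K^*}^tx)_{t\ge0}$. It is therefore a norm, and it is within a factor $C$ of $\|\Delta\|$. This gives the bounds on $\mu_P$.

By (F1), $\|\Delta_Z\|$ and $|\Delta_Z|_*$ differ from their means by $\lesssim1$, outside an event of probability $e^{-r}$. Finally, with $\Delta=\hat K-K^*$, identity \eqref{eq:square} gives $P_{\hat K}-P^*=\cL_{\hat K}^{-1}(\Delta^\tp H^*_{uu}\Delta)$. Hence $\|P_{\hat K}-P^*\|$ differs from $|\Delta|_*^2$ by at most $C\|\Delta\|^3$. Together with \eqref{eq:law}, these bounds prove \eqref{eq:floor}. The total failure probability is at most $\eta/2+4e^{-r}\le\eta$.
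\end{proof}

The quantity $\|P_{\hat K}-P^*\|/\|P^*\|$ is the level at which the error curves of the offline experiments in \cite{gravell} flatten. Formula \eqref{eq:floor} gives that level in high dimension.

\section{Representative example}
The constants can be evaluated by hand when $m=n$, $A=0$ and $K_0=0$, and $B,Q,W,U,\Sigma_0$ are identity matrices. Here $K^*=0$, so the example isolates the error caused by the data. Assumption~\ref{as} holds with $\kappa=2$, and
\[
P^*=I,\qquad H^*_{uu}=2I,\qquad\Sigma=\diag(2I,I),\qquad\gamma=6n,\qquad\Delta_Z=-\frac{Z_{ux}}{2\sqrt2}.
\]
The block $Z_{ux}$ is a standard Gaussian $n\times n$ matrix, whose mean spectral norm is $(2+o(1))\sqrt n$. So $\mu_K^2\sim n/2$ and $\mu_P^2\sim n$.

Let $n\to\infty$, with $\ell$ bounded by a polynomial in $n$ and $\ell\ge n^2\log^cn$ for a large absolute constant $c$. By Proposition~\ref{prop:law}, with probability tending to one both methods converge to the same gain $\hat K$, and
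\[
\|\hat K-K^*\|^2=(1+o(1))\frac{3n^2}{4\ell},\qquad\frac{\|P_{\hat K}-P^*\|}{\|P^*\|}=(1+o(1))\frac{3n^2}{2\ell}.
\]

\section{Conclusions and future work}
Under the hypotheses of Proposition~\ref{prop:conv}, the midpoint method keeps its cubic order on a finite rollout, and it has the same limit as standard policy iteration. The choice of method affects only how fast the limit is reached. In high dimension, for noise of effective rank proportional to $d$, the accuracy of the limit is set by a Gaussian orthogonal perturbation of the penalty.

Several questions are not settled here. We do not address the other conjecture of \cite{gravell}, that exact MPI converges from every stabilizing gain. Part (c) of Proposition~\ref{prop:conv} assumes convergence of the exact run, and part (b) avoids the issue by a warm start. For a cold start, the factor $\kappa^{c(k_0+1)}$ may be exponential in a power of $\kappa$, and we do not know whether this is necessary. The proofs also rely on Gaussian noise. Finally, it would be interesting to remove the logarithms from the required rollout length, and to determine for which ratios $\ell/d^2$ the empirical Riccati equation has a stabilizing solution.

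\end{document}
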